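# Generalized Mixed Regression with (π/2 + η)K Components and Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In generalized mixed regression, each response is fitted by the sum of a latent subset of $K$ linear components. For bounded data in dimension $D$, the MixLasso estimator of Yen et al. reaches excess risk $\epsilon$ with $O(K/\epsilon)$ components and $\tilde O(DK/\epsilon^3)$ samples, under a restricted strong convexity condition. They asked whether a constant multiple of $K$ components is enough. We give a polynomial-time estimator that assumes only boundedness, keeps the Frobenius norm bound $R$ of the comparator, and uses at most $\max\{(\pi/2+\eta)K,\ O_\eta(\log(2+R\sqrt K/\epsilon))\}$ components. At constant confidence its sample size is $O_\eta(\min\{D/\epsilon,\ R\sqrt{KD}/\epsilon,\ KR^2/\epsilon^2\})$, which is minimax optimal for outputs of comparable norm. The constant $\pi/2$ is optimal for efficient norm-preserving learners unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the Learning with Errors assumption, a term of order $\log(1/\epsilon)$ is necessary for every efficient learner.

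## 1 Introduction

*Mixed Regression (MR)* fits several regression functions to data without being told which function produced which response. Standard MR activates one function per response. Most guarantees for it assume a generative model with Gaussian inputs, as in [2]. Without such a model, [3, 4] give generalization bounds and algorithms for the loss of the best single component.

Yen et al. [1] introduced *generalized* MR, in which any subset of the components may be active. Their Theorem 2 is, to our knowledge, the best distribution-free guarantee for it. It compares their *MixLasso* estimator with the best model having $K$ components and Frobenius norm at most $R$. They leave open whether the number of output components can be reduced to $O(K)$. The table compares their result with ours for a fixed $\eta>0$. Here $B=R\sqrt K$, $\rho$ is the failure probability, and $\gamma,\beta$ are the smoothness and restricted strong convexity constants of the MixLasso objective.

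| | Theorem 2 of [1] | Theorem 2 below |
|---|---|---|
| Components | $O\big(\frac{\gamma}{\beta}\cdot\frac K\epsilon\big)$ | $\max\{(\frac\pi2+\eta)K,\ O(\log(2+\frac B\epsilon))\}$ |
| Samples | $O\big(\frac{DK}{\epsilon^3}\log\frac{RK}{\epsilon\rho}\big)$ | $O\big(\min\{\frac D\epsilon,\frac{B\sqrt D}\epsilon,\frac{B^2}{\epsilon^2}\}+\frac{\log(2/\rho)}\epsilon\big)$ |
| Output norm | bound grows with sample size | at most $R$ |

In this work, we first learn how large a response the components must be able to reach at each input. This problem has a convex relaxation. We then draw random components with that reach, and their subset sums fill the interval below it to exponential precision. Lower bounds show that the constant $\pi/2$, the order $\log(1/\epsilon)$ and the sample size cannot be improved. For polynomial-time learners, the question of [1] therefore has a positive answer when $\log(2+R/\epsilon)=O(K)$, and a conditional negative answer in general.

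Several ingredients come from earlier work.

- Gaussian sign rounding and the constant $\pi/2$ go back to [5, 6]. Wang and Pilanci [7] used them to approximate the training objective of certain ReLU networks within $\sqrt{\pi/2}$. That is the closest precedent for our relaxation.
- The density of random subset sums is a theorem of Lueker [8, 9], which Pensia et al. [10] applied to network pruning.
- Our online step uses the square-root regularizer of [11], the log-determinant regularizer studied in [12], and the be-the-leader argument [13]. Cancelling martingale fluctuations with a negative quadratic regret term is an idea found in [14].
- The hardness of $\pi/2$ is deduced from [15, 16]. The use of lattice problems against improper learners follows [17].

## 2 Generalized Mixed Regression

We observe i.i.d. copies of $(x,y)\in\mathbb R^D\times\mathbb R$ with $\|x\|\le1$ and $|y|\le1$. The distribution is otherwise arbitrary. For a matrix $W$ with rows $w_1,\dots,w_m$, the risk of [1] is

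$$r(W):=\tfrac12\,\mathbb E\,d_W(x,y)^2,\qquad d_W(x,y):=\min_{z\in\{0,1\}^m}|y-z^\mathsf TWx|.\tag{1}$$

Since $d_W(-x,-y)=d_W(x,y)$, we flip signs where needed and assume $y\ge0$.

Write $\|W\|_{2,1}=\sum_j\|w_j\|$ and $B=R\sqrt K$. A model with $K$ rows and $\|\bar W\|_F\le R$ has $\|\bar W\|_{2,1}\le B$. We compete with the stronger benchmark

$$r^*:=\inf\{r(\bar W):\|\bar W\|_{2,1}\le B\},$$

in which the number of rows is unrestricted. Throughout, $c$ and $C$ denote positive absolute constants.

It is important to control the norm of the output, because (1) can be made small without learning anything. For $\epsilon\le\min\{1,B\}$, take $g\sim N(0,I)$ and the rows $\pm\epsilon2^jg$ for $0\le j\le\lceil\log_2(B/\epsilon^2)\rceil$. At a given $x$, their subset sums contain a grid of step $\epsilon|\langle g,x\rangle|$. This grid spans $[-B\|x\|,B\|x\|]$ except with probability $\epsilon$, so the expected excess risk is $O(\epsilon)$. We exclude such solutions by requiring $\|\hat W\|_F\le R$, a condition that [1] does not impose.

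## 3 Convex Estimation via a Moment Relaxation

The largest value that $W$ can predict at $x$ is $\sum_j\langle w_j,x\rangle_+$. We bound it through the first two moments of the rows. Let

$$\mathcal M:=\left\{M=\begin{pmatrix}1&\mu^\mathsf T\\ \mu&\Sigma\end{pmatrix}\succeq0:\ \operatorname{tr}\Sigma\le1\right\},\qquad \sigma_M(x):=\sqrt{x^\mathsf T\Sigma x},$$

and define

$$s_M(x):=\frac{\langle\mu,x\rangle+\sigma_M(x)}2=\inf_{u>0}\frac{(u,x)^\mathsf TM(u,x)}{4u}.\tag{2}$$

Since $\Sigma\succeq\mu\mu^\mathsf T$, we have $0\le s_M(x)\le\sigma_M(x)\le1$. The relaxed risk at scale $b>0$ is

$$\Phi_b(M):=\tfrac12\,\mathbb E\,\big(y-b\,s_M(x)\big)_+^2 .$$

**Lemma 1.** *The function $\Phi_b$ is convex on $\mathcal M$. For every $W$ with $\|W\|_{2,1}\le b$, there is $M\in\mathcal M$ with $\Phi_b(M)\le r(W)$. In particular, $\min_{\mathcal M}\Phi_B\le r^*$.*

## 4 Algorithm

The estimator has an online stage that finds $\hat M\in\mathcal M$ and a rounding stage that turns $\hat M$ into components. Fix a slack $\zeta\in(0,1/2]$ and a tolerance $\delta\in(0,1]$, and put $\kappa=(1+\zeta)/(1-\zeta)$. Running times count arithmetic operations and Gaussian draws.

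### 4.1 Online Estimation of the Moment Matrix

We use one of two concave regularizers:

$$\text{(S)}\quad\psi(M)=\lambda\operatorname{tr}\big[(M+\delta^2I)^{1/2}\big],\ \ \lambda=\frac{20}\zeta;\qquad\qquad\text{(L)}\quad\psi(M)=\lambda\log\det M,\ \ \lambda=\frac5{\zeta B}.$$

**Algorithm 1.** For $t=1,\dots,T$:

1. Let $M_t^\circ$ maximize $\Psi_t(M):=\psi(M)+\sum_{i<t}\langle G_i,M\rangle$ over $\mathcal M$. Compute $M_t\in\mathcal M$ with $\|M_t-M_t^\circ\|_{\rm op}\le\delta^2$.
2. Draw $(x_t,y_t)$ and set
$$u_t=\sigma_{M_t}(x_t)+\delta,\quad v_t=(u_t,x_t),\quad p_t=s_{M_t}(x_t)+3\delta,\quad h_t=(y_t-\kappa Bp_t)_+ .$$
3. Set $G_t=\dfrac{h_t}{4u_t}v_tv_t^\mathsf T$.

Return $\hat M=\frac1T\sum_tM_t$.

Both regularizers are $c\lambda$-strongly concave on $\mathcal M$ in Frobenius norm. The ellipsoid method therefore performs Step 1 in polynomial time.

### 4.2 Rounding Procedure

Given $M\in\mathcal M$, a scale $b$ and an integer $\ell\ge1$, put

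$$k=\lceil\zeta\ell\rceil,\qquad m=\ell+2k,\qquad\alpha=\sqrt{\pi/2}\;b/\ell .$$

Draw independent vectors $(g_{j0},g_j)\sim N(0,M)$, and let $W$ have the rows

$$w_j=\alpha\operatorname{sign}(g_{j0})\,g_j\quad(j\le\ell),\qquad\qquad w_j=\alpha g_j\quad(\ell<j\le m).\tag{3}$$

The first $\ell$ rows provide the reach, and the other $2k$ correct the remainder. Call $W$ *admissible* if $\|W\|_F^2\le(1+\zeta)m\alpha^2$. Its rounding error is

$$e_W(x,y):=d_W\big(x,\min\{y,b\,s_M(x)\}\big)\in[0,1].$$

For admissible $W$, round each $\langle w_j,x\rangle$ to the nearest multiple of $\epsilon/(64m)$ and run the subset-sum dynamic program. Adding $\epsilon/128$ to the result and truncating at $1$ gives, in time $\mathrm{poly}(m,D,b/\epsilon)$, a value $\tilde e_W$ with $e_W\le\tilde e_W\le\min\{1,e_W+\epsilon/64\}$.

**Algorithm 2.** Draw $J=\lceil\log_2(3/\rho)\rceil$ independent matrices from (3), with $M=\hat M$ and $b=\kappa B$. Return the admissible one with the smallest average of $\tilde e_W$ on $\lceil C\epsilon^{-1}\log(3J/\rho)\rceil$ fresh samples. If none is admissible, return $0$.

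### 4.3 Nonlinear Extension

Suppose the components lie in a reproducing kernel Hilbert space with $\mathcal K(x,x)\le1$. Identify each input with its feature vector. In place of Algorithm 1, minimize the empirical version of $\Phi_B$ to accuracy $\epsilon/8$ over moment matrices supported on the span of the sample. This is a convex program determined by the kernel matrix and the responses. Algorithm 2 is unchanged.

## 5 Analysis

### 5.1 Convergence Analysis

Enlarging the scale from $B$ to $\kappa B$ absorbs the cost of predicting before each sample is seen. The regret $\Gamma$ below is then independent of $T$.

**Theorem 1.** *With probability at least $1-\rho$, the output of Algorithm 1 satisfies*

$$\Phi_{\kappa B}(\hat M)\le\min_{\mathcal M}\Phi_B+9B\delta+\frac{\Gamma+2\log(1/\rho)}T,$$

*where $\Gamma=\frac{40B}\zeta\min\{2\sqrt D,\frac1\delta\}$ for (S), and $\Gamma=\frac{20D}\zeta\log\frac1\zeta$ for (L).*

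The rounding error decreases exponentially in the number of components.

**Lemma 2.** *For every $\|x\|\le1$ and every $\tau\in[0,b\,s_M(x)]$, the random matrix (3) satisfies $\mathbb E\,d_W(x,\tau)\le Cb\,e^{-c\zeta^2\ell}$.*

### 5.2 Generalization Analysis

Put

$$N_*:=\min\left\{\frac D\epsilon,\ \frac{B\sqrt D}\epsilon,\ \frac{B^2}{\epsilon^2}\right\}.$$

**Theorem 2.** *Let $\epsilon,\rho,\eta\in(0,1)$. With suitable parameters, Algorithms 1 and 2 use*

$$N=O\left(\frac{\log(2/\eta)}\eta N_*+\frac{\log(2/\rho)}\epsilon\right)$$

*samples and time polynomial in $D,K,R,1/\epsilon,1/\eta,\log(1/\rho)$. They return a matrix $\hat W$ with $\hat K$ rows such that*

$$\hat K\le\max\left\{\Big(\frac\pi2+\eta\Big)K,\ \frac C{\eta^2}\log\Big(2+\frac B\epsilon\Big)\right\},\qquad\|\hat W\|_F\le R,\qquad\|\hat W\|_{2,1}\le\sqrt{\frac\pi2+\eta}\;B .$$

*With probability at least $1-\rho$, $r(\hat W)\le r^*+\epsilon$. On this event, $r(\hat W)\le r(\bar W)+\epsilon$ for every $\bar W$ with $K$ rows and $\|\bar W\|_F\le R$.*

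**Corollary 1.** *In the kernel setting of Section 4.3, the same conclusions hold with $N=O((B^2+\log(2/\rho))/\epsilon^2)$.*

Our estimator differs from MixLasso, but the rounding also applies to the MixLasso output. By Lemmas 1 and 2 and inequality (8) below, any $W$ can be compressed to $O(\log(2+\|W\|_{2,1}/\epsilon))$ rows at an expected cost of $\epsilon$ in risk.

### 5.3 Lower Bounds

A *learner* receives $D,K,R,\epsilon$ and samples. With probability at least $2/3$, it must return $\hat W$ whose risk is within $\epsilon$ of the best model with $K$ rows and Frobenius norm at most $R$. It is *efficient* if its time is polynomial in $D,K,R,1/\epsilon$ and the bit length of a sample.

We use Learning with Errors (LWE) [18] in its short-secret form [19]. The task is to distinguish uniform pairs in $\mathbb Z_q^n\times\mathbb Z_q$ from pairs $(a,\langle a,s\rangle+e\bmod q)$ with uniform $a$. Each error $e$, and each coordinate of the fixed secret $s$, is an independent integer with mass function proportional to $\exp(-\pi t^2/(4n))$.

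- *Polynomial LWE* asserts that for every fixed $p\ge2$ and primes $q\in[n^p,2n^p]$, no $\mathrm{poly}(n)$-time algorithm has constant advantage.
- *Subexponential LWE* asserts that for some $\nu\in(0,1/2)$ and primes with $\log q=\Theta(n^\nu)$, no $\mathrm{poly}(q)$-time algorithm has constant advantage.

**Theorem 3.** *Fix $\eta\in(0,1/2)$ and $A\ge1$.*

*(a) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient learner has both $\hat K\le(\pi/2-\eta)K$ and $\|\hat W\|_F\le R$. This holds even for $R=1$, zero optimal risk, and a constant $\epsilon=\epsilon(\eta)$.*

*(b) Under polynomial LWE, no efficient learner has $\hat K\le AK+(\frac12-\eta)\log_2(1/\epsilon)$, even for $R=1$.*

*(c) Under subexponential LWE, no efficient learner has $\hat K\le AK+c\log R/\log\log R$ for all large $R$, even for $\epsilon=1/100$.*

*Parts (b) and (c) place no restriction on the norm of $\hat W$.*

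**Theorem 4.** *Let $D\ge1024$, $B\ge1$, $\epsilon\le1/8$ and $\rho\le1/3$. Any learner, efficient or not, that has $\|\hat W\|_{2,1}\le2B$ and succeeds with probability $1-\rho$ needs $N=\Omega(N_*+\epsilon^{-1}\log(1/\rho))$ samples.*

Theorem 4 covers our estimator, and every learner with $\hat K\le4K$ and $\|\hat W\|_F\le R$. Our bounds on $\hat K$ leave open the constant in front of $\log(1/\epsilon)$ and a factor $\log\log R$. The hard instances have growing $K$. We do not address parameter recovery.

## 6 Appendix

### 6.1 Proof for Lemma 1

By (2), $s_M(x)$ is an infimum of linear functions of $M$, so it is concave. The function $s\mapsto(y-bs)_+^2$ is convex and nonincreasing. Hence $\Phi_b$ is convex.

Let the random vector $v$ equal $w_j/\|w_j\|$ with probability $\|w_j\|/b$ for each nonzero row, and $0$ with the remaining probability. Then $M=\mathbb E(1,v)(1,v)^\mathsf T\in\mathcal M$. For $u>0$ we have $t_+\le(u+t)^2/(4u)$. Taking expectations and the infimum over $u$ gives, for every $z$,

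$$z^\mathsf TWx\le b\,\mathbb E\langle v,x\rangle_+\le b\,s_M(x).$$

Thus $d_W(x,y)\ge(y-b\,s_M(x))_+$. ∎

### 6.2 Proof for Theorem 1

The main step shows that one update changes the leader by only a small factor in the direction $v_t$.

**Lemma 3.** *For every $t$, $\langle G_t,M^\circ_{t+1}\rangle\le(1+\zeta)h_tp_t$.*

*Proof.* Drop the index $t$ from $u,v,h,p$, and put $a=h/(4u)$ and $\sigma=\sigma_{M_t}(x_t)$. In case (L), let $S=M_t^\circ$ and $S'=M_{t+1}^\circ$. In case (S), add $\delta^2I$ to both. In either case $S$ and $S'$ are positive definite, and $S\preceq M_t+2\delta^2I$. Let $q=v^\mathsf TSv$ and $q'=v^\mathsf TS'v$.

Since $u=\sigma+\delta\le2$, we have $\|v\|^2\le5$. With $\mu$ the mean block of $M_t$,

$$q\le u^2+2u\langle\mu,x_t\rangle+\sigma^2+10\delta^2 .$$

Using $\sigma,\delta\le u$ and $\langle\mu,x_t\rangle\le\sigma$, we obtain

$$\frac q{4u}\le s_{M_t}(x_t)+\frac\delta4+\frac{5\delta}2\le p,\qquad\qquad q\le(2\sigma+\delta)^2+10\delta^2\le11u^2.\tag{4}$$

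Now $\langle G_t,M_{t+1}^\circ\rangle\le aq'$ and $aq\le hp$. It suffices to prove $q'\le(1+\zeta)q$. Put $\theta=\sqrt{q'/q}$ and assume $\theta>1$.

Let

$$\Delta=\psi(M_t^\circ)+\langle\nabla\psi(M_t^\circ),M_{t+1}^\circ-M_t^\circ\rangle-\psi(M_{t+1}^\circ).$$

First-order optimality of $M_t^\circ$, followed by optimality of $M_{t+1}^\circ$ for $\Psi_{t+1}$, gives

$$\Delta\le\Psi_t(M_t^\circ)-\Psi_t(M_{t+1}^\circ)\le a(q'-q)=aq(\theta^2-1).\tag{5}$$

*Case (S).* Write $H=S^{1/2}$ and $H'=S'^{1/2}$. Cauchy–Schwarz gives $H^{-1}\succeq vv^\mathsf T/(v^\mathsf THv)$ and $v^\mathsf THv\le\|v\|\sqrt q$. Therefore

$$\Delta=\frac\lambda2\operatorname{tr}\big[(H'-H)H^{-1}(H'-H)\big]\ge\frac\lambda2\,\frac{\|(H'-H)v\|^2}{v^\mathsf THv}\ge\frac\lambda2\,\frac{q(\theta-1)^2}{\|v\|\sqrt q}.$$

By (4), (5) and $h\le1$,

$$\frac{\theta-1}{\theta+1}\le\frac{2a\|v\|\sqrt q}\lambda\le\frac{\sqrt{55}}{2\lambda}\le\frac\zeta5 .$$

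*Case (L).* Here $\Delta=\lambda\operatorname{tr}f(S^{-1/2}S'S^{-1/2})$, where $f(t)=t-1-\log t$ is convex and nonnegative. Jensen's inequality in the unit direction $S^{1/2}v/\sqrt q$ gives

$$\Delta\ge\lambda f(\theta^2)\ge\lambda(\theta-1)^2 .$$

If $h>0$ then $\kappa Bp<1$, so always $aq\le hp\le1/B$. By (5), $(\theta-1)/(\theta+1)\le1/(\lambda B)=\zeta/5$.

In both cases, since $\zeta\le1/2$,

$$\theta^2\le1+\frac{4\zeta/5}{(1-\zeta/5)^2}\le1+\zeta.\qquad∎$$

*Regret.* We have $\max\Psi_{t+1}\le\max\Psi_t+\langle G_t,M_{t+1}^\circ\rangle$. Summing and applying Lemma 3 gives, for all $M\in\mathcal M$,

$$\sum_t\langle G_t,M\rangle\le(1+\zeta)\sum_th_tp_t+\psi(M_1^\circ)-\psi(M).\tag{6}$$

Let $\bar M$ minimize $\Phi_B$, and take $M=(1-\zeta)\bar M+\zeta M_1^\circ$. By (2), $\langle G_t,M\rangle\ge(1-\zeta)h_ts_{\bar M}(x_t)$.

In case (L), $M\succeq\zeta M_1^\circ$ gives $\psi(M_1^\circ)-\psi(M)\le\lambda(D+1)\log(1/\zeta)$. In case (S), apply

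$$0\le\sqrt{t+\delta^2}-\delta\le\min\{\sqrt t,\ t/(2\delta)\}$$

to the eigenvalues, whose sum is at most $2$. This gives $\psi(M_1^\circ)-\psi(M)\le\lambda\min\{\sqrt{2(D+1)},1/\delta\}$. In either case, multiplying (6) by $B/(1-\zeta)$ yields

$$\sum_th_t\big(Bs_{\bar M}(x_t)-\kappa Bp_t\big)\le\Gamma.$$

Put $\bar h_t=(y_t-Bs_{\bar M}(x_t))_+$ and $X_t=\frac12(h_t^2-\bar h_t^2)$. If $h_t>0$, then $h_t-\bar h_t\le Bs_{\bar M}(x_t)-\kappa Bp_t$. Also $h_t(h_t-\bar h_t)=X_t+\frac12(h_t-\bar h_t)^2$ and $|X_t|\le|h_t-\bar h_t|$. Hence, for every sample sequence,

$$\sum_t\big(X_t+\tfrac12X_t^2\big)\le\Gamma.\tag{7}$$

*From regret to risk.* Let $\mathbb E_{t-1}$ denote expectation given the first $t-1$ samples. Since $e^{-w-w^2}\le1-w$ for $|w|\le1/2$,

$$\mathbb E_{t-1}e^{-X_t/2-X_t^2/4}\le e^{-\mathbb E_{t-1}X_t/2}.$$

So $\exp\big(\frac12\sum_t(\mathbb E_{t-1}X_t-X_t-\frac12X_t^2)\big)$ has expectation at most $1$. By Markov's inequality and (7), with probability at least $1-\rho$,

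$$\sum_t\mathbb E_{t-1}X_t\le\Gamma+2\log(1/\rho).$$

The function $w\mapsto\frac12(y-w)_+^2$ is $1$-Lipschitz on $w\ge0$, and $\kappa\le3$. Thus

$$\mathbb E_{t-1}X_t\ge\Phi_{\kappa B}(M_t)-9B\delta-\Phi_B(\bar M).$$

Averaging over $t$ and using convexity of $\Phi_{\kappa B}$ completes the proof. ∎

### 6.3 Proof for Lemma 2

We use Lueker's theorem [8], in the form of [9, Theorem 1]: *if $\varepsilon\in(0,1/3)$ and $n\ge C\log(1/\varepsilon)$, then with probability at least $1-\varepsilon$ the subset sums of $n$ independent uniform variables on $[-1,1]$ come within $\varepsilon$ of every point of $[-1,1]$.*

The empty subset gives $d_W(x,\tau)\le\tau\le b$. We may therefore assume that $\zeta^2\ell$ exceeds a large absolute constant. We may also assume $\sigma:=\sigma_M(x)>0$, since otherwise $\tau=0$.

Put $\xi_j=\langle w_j,x\rangle/(\alpha\sigma)$ and $\tau'=\tau/(\alpha\sigma)$. The $\xi_j$ are independent, and they are standard normal for $j>\ell$. For $j\le\ell$, $|\xi_j|$ has the law of $|N(0,1)|$, and $\mathbb E[g_j\mid g_{j0}]=\mu g_{j0}$. Hence

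$$\mathbb E(\xi_j)_+=\tfrac12\big(\mathbb E\xi_j+\mathbb E|\xi_j|\big)=\sqrt{2/\pi}\;s_M(x)/\sigma,\qquad\text{so}\qquad\tau'\le\ell\,\mathbb E(\xi_1)_+ .$$

Each of the following events fails with probability at most $Ce^{-c\zeta^2\ell}$.

1. *$\sum_{j\le\ell}(\xi_j)_+\ge\tau'-k/20$.* A nonnegative $Z$ with $\mathbb EZ^2\le1$ satisfies $\mathbb Ee^{-t(Z-\mathbb EZ)}\le e^{t^2/2}$ for $t\ge0$. The failure probability is thus at most $e^{-k^2/(800\ell)}$.
2. *$\max_{j\le\ell}|\xi_j|\le k/20$.* The failure probability is at most $2\ell e^{-k^2/800}$, which is at most $2e^{-\ell}$ once $\zeta^2\ell\ge1600$.
3. *At least $k/10$ of $\xi_{\ell+1},\dots,\xi_{\ell+k}$ lie in $[1/2,1]$.* Each does so with probability above $1/8$, and Hoeffding's inequality applies.
4. *The subset sums of the last $k$ variables come within $e^{-ck}$ of every point of $[-1,1]$.* The standard normal law is a mixture that gives weight $0.48$ to the uniform law on $[-1,1]$. Except with probability $e^{-ck}$, at least $k/3$ of the variables come from that component. Apply Lueker's theorem to them.

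Suppose all four events hold. Starting from $\tau'$, subtract the positive $\xi_j$ with $j\le\ell$ in order. Stop when they run out or when the next would make the remainder negative. By events 1 and 2, the remainder lies in $[0,k/20]$.

Next, subtract the variables of event 3 while the remainder exceeds $1$. Their total is at least $k/20$, so the remainder ends in $[0,1]$. Event 4 then gives $d_W(x,\tau)\le\alpha\sigma e^{-ck}\le2be^{-ck}$. If some event fails, use $d_W(x,\tau)\le b$. ∎

### 6.4 Proof for Theorem 2

If $B\le\epsilon$, return $0$. This is valid because every comparator predicts values of size at most $B$, so $r(0)\le r^*+B$.

Otherwise set $\zeta=\eta/100$ and $\delta=\epsilon/(36B)$, and choose the regularizer with the smaller $\Gamma$. Take $T=\lceil4(\Gamma+2\log(3/\rho))/\epsilon\rceil$. Together with the fresh samples of Algorithm 2, this is within the stated bound on $N$. By Theorem 1 and Lemma 1, with probability at least $1-\rho/3$,

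$$\Phi_b(\hat M)\le r^*+\epsilon/2,\qquad b=\kappa B .$$

*Size and norm.* Put $\omega=\kappa^2(1+\zeta)(1+3\zeta)$ and

$$\ell=\Big\lceil\max\big\{\tfrac\pi2\omega K,\ C_1\zeta^{-2}\log(2B/\epsilon)\big\}\Big\rceil,$$

with $C_1$ a large absolute constant. The ceiling costs at most a factor $1+\zeta$, and $m\le(1+3\zeta)\ell$. Moreover,

$$\tfrac\pi2\,\omega(1+\zeta)(1+3\zeta)\le\tfrac\pi2e^{13\zeta}\le\tfrac\pi2+\eta .$$

This gives the bound on $\hat K$. Every admissible $W$ satisfies

$$\|W\|_F^2\le\frac{\pi\omega B^2}{2\ell}\le R^2,\qquad\|W\|_{2,1}^2\le m\|W\|_F^2\le\Big(\frac\pi2+\eta\Big)B^2 .$$

*Selection.* Condition on $\hat M$. Each $\|g_j\|^2$ has mean at most $1$ and variance at most $2$. By Chebyshev's inequality, a candidate is inadmissible with probability at most $2/(\zeta^2m)\le1/4$.

By Lemma 2 and the choice of $C_1$, $\mathbb E_W\mathbb E_{x,y}e_W\le\epsilon/256$. By Markov's inequality, $\mathbb E_{x,y}e_W\le\epsilon/64$ with probability at least $3/4$. So with probability at least $1/2$, a candidate is admissible and has $\mathbb E_{x,y}\tilde e_W\le\epsilon/32$. Such a candidate exists among the $J$ draws except with probability $\rho/3$.

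Apply the multiplicative Chernoff bound on the fresh samples, with a union bound over the admissible candidates. Except with probability $\rho/3$, every candidate with $\mathbb E\tilde e_W\le\epsilon/32$ has empirical mean at most $\epsilon/8$, and every candidate with $\mathbb E\tilde e_W>\epsilon/2$ has empirical mean above $\epsilon/4$. The selected matrix then has $\mathbb Ee_{\hat W}\le\epsilon/2$.

*Risk.* Let $h=(y-b\,s_{\hat M}(x))_+$ and $e=e_{\hat W}(x,y)$. The target in the definition of $e$ is $y-h$. Hence $e\le y-h$ and $d_{\hat W}(x,y)\le h+e\le1$. It follows that $\frac12d_{\hat W}^2\le\frac12h^2+e$, and

$$r(\hat W)\le\Phi_b(\hat M)+\mathbb Ee_{\hat W}.\tag{8}$$

With probability at least $1-\rho$, the right side is at most $r^*+\epsilon$. The running time follows from Sections 4.1 and 4.2. ∎

### 6.5 Proof for Corollary 1

For a moment matrix $M$ of finite rank, the calculation in Section 6.3 gives

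$$s_M(x)=\sqrt{\pi/2}\;\mathbb E\langle\operatorname{sign}(g_0)g,x\rangle_+,\qquad\mathbb E\|g\|\le1 .$$

For independent random signs $\varepsilon_i$, the contraction inequality yields

$$\mathbb E\sup_M\sum_{i\le T}\varepsilon_is_M(x_i)\le\sqrt{\pi/2}\;\mathbb E\sup_{\|v\|\le1}\sum_{i\le T}\varepsilon_i\langle v,x_i\rangle_+\le\sqrt{\pi T/2}.$$

The loss defining $\Phi_B$ lies in $[0,1/2]$ and is $B$-Lipschitz in $s$. By symmetrization, contraction and McDiarmid's inequality, its empirical and population means differ uniformly by $O((B+\sqrt{\log(2/\rho)})/\sqrt T)$, with probability at least $1-\rho/3$.

Projecting a moment matrix onto the span of the sample keeps it feasible and preserves $s_M(x_i)$. By Lemma 1, the stated sample size therefore gives $\Phi_{\kappa B}(\hat M)\le\Phi_B(\hat M)\le r^*+\epsilon/2$. The rest of Section 6.4 does not involve the dimension. ∎

### 6.6 Proof for Theorem 3

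In each reduction, we reject if the learner exceeds its bounds on time, size or norm.

**(a)** We use [16, Theorem 3.1], which adapts [15]. *For every $\zeta>0$, given a symmetric $n\times n$ matrix $P$, it is NP-hard to distinguish the following cases.*

- *YES: $Pf=f$ for some $f\in\{\pm1\}^n$.*
- *NO: $\|Pw\|_1\le(\sqrt{2/\pi}+\zeta)\sqrt n\,\|w\|$ for all $w$.*

Choose $\zeta\in(0,1/5)$ and $c_0>0$ with $(\sqrt{2/\pi}+\zeta)\sqrt{\pi/2-\eta}\le1-c_0$. We may assume that all rows $P_i$ have norm at most $n$, since otherwise the instance is not a NO instance. Let $x=\pm P_i/n$ with uniform sign and index, and let $y=1$. Set $R=1$, $K=4n^3$ and $\epsilon=c_0^2/8$. From the learner's output, compute

$$V=\mathbb E\sum_j\langle\hat w_j,x\rangle_+=\frac1{2n^2}\sum_j\|P\hat w_j\|_1 .$$

In the YES case, take $2n^3$ copies of each of $\pm f/(2n^2)$. This model has $K$ rows, Frobenius norm $1$ and risk $0$. A successful learner then has $1-V\le\mathbb Ed_{\hat W}\le\sqrt{2\epsilon}=c_0/2$.

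In the NO case, $\|\hat W\|_{2,1}\le\sqrt{\hat K}$ gives $V\le(\sqrt{2/\pi}+\zeta)\sqrt{\hat K/K}\le1-c_0$. So $V$ distinguishes the two cases.

**(b)** Represent residues by $0,\dots,q-1$. In the LWE case, with probability $1-o(1)$, all coordinates of $s$ and all errors used are at most $n$ in absolute value. We may therefore condition their laws on this bound. A pair $(a,b)$ then satisfies $b=\langle a,s\rangle+e-qk$ for an integer $|k|\le n^2+2$. Let $I=\lceil\log_2(n^2+2)\rceil$, and give the learner

$$x=(a/q,\,1)/n,\qquad y=b/(qn^4).$$

Consider the rows $n^{-3}(s,0)$ and $n^{-3}(0,\pm2^i)$ for $0\le i\le I$. There are $K=O(\log n)$ of them, and their Frobenius norm is at most $1$ for large $n$. Writing $k$ in binary shows that one subset predicts $(b-e)/(qn^4)$. Their risk is thus at most $\epsilon:=\frac12(qn^3)^{-2}$.

Run the learner, take a fresh pair, and accept if $d_{\hat W}(x,y)\le2/(qn^3)$. The test takes polynomial time, because

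$$2^{\hat K}\le n^{O(A)}q^{1-2\eta}.$$

In the LWE case, a successful learner has $r(\hat W)\le2\epsilon$. By Markov's inequality, we accept with probability at least $\frac23\cdot\frac12-o(1)$.

In the uniform case, the fresh $b$ is independent of $x$ and $\hat W$. We accept with probability at most

$$2^{\hat K}(4n+1)/q\le n^{O(A)}q^{-2\eta}.$$

This is $o(1)$ when $q\ge n^p$ and $p$ is a large enough constant, contradicting polynomial LWE.

**(c)** We use Goemans' lemma [20]: *a sequence of positive subset sums of $m$ real numbers, each at most half the preceding one, has length $O(m\log(2m))$.*

Keep the conventions of (b), and put $L=\lfloor\frac12\log_2q\rfloor$. For each pair $(a,b)$, draw $j$ uniformly from $\{1,\dots,L\}$ and set

$$b'=\big(b+\lfloor q2^{-j}\rfloor\big)\bmod q,\qquad x=2^{j-L}(a/q,\ b'/q,\ 1)/n,\qquad y=1 .$$

Consider the rows $n2^L(-s,1,0)$ and $n2^L(0,0,\pm2^i)$ for $0\le i\le I$. There are $K=O(\log L)$ of them, and their Frobenius norm is at most $R:=n^42^L$. In the LWE case, one subset predicts

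$$2^j\big(e+\lfloor q2^{-j}\rfloor\big)/q,$$

which is within $(n+1)/\sqrt q$ of $1$. Their risk is $o(1)$.

Run the learner with $\epsilon=1/100$, and accept if $d_{\hat W}(x,1)<1/2$ on a fresh sample. Since $\log_2R=(1+o(1))L$, this takes time $\mathrm{poly}(q)$. In the LWE case, a successful learner has risk at most $1/64$. We then accept with probability at least $\frac23\cdot\frac78-o(1)$.

In the uniform case, the fresh $j$ is independent of $(\hat W,a,b')$, so we condition on these. The vector $2^{-j}\hat Wx$ is then fixed. Acceptance requires one of its subset sums to lie in $2^{-j}(1/2,3/2)$. Among the values of $j$ with this property, every third one gives a sequence as in Goemans' lemma. The acceptance probability is therefore $O(\hat K\log(2\hat K)/L)$. For a small enough absolute constant $c$ and large $n$, this is at most $1/4$, contradicting subexponential LWE. ∎

### 6.7 Proof for Theorem 4

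Let $Q=1024$, and let $n\ge1$ be an integer with $n\le\min\{D/Q,\ B^2/(16\epsilon^2)\}$. Put

$$\theta=\min\{1,B/\sqrt n\},\qquad\alpha=\theta\sqrt n/B\le1,\qquad p=4\epsilon/\theta\le1 .$$

Divide the first $nQ$ coordinates into $n$ blocks of size $Q$. Independently choose a hidden uniform coordinate $j_i$ in each block $i$. With probability $p$, a sample is $(\alpha\mathbf e_{j_i},1)$ for a uniform $i$, where $\mathbf e_j$ is a standard basis vector. Otherwise it is $(0,0)$.

Call $r(0)-r(W)\ge0$ the *gain* of $W$. The model consisting of $K$ copies of $\frac B{K\sqrt n}\sum_i\mathbf e_{j_i}$ has Frobenius norm $R$ and gain $p(\theta-\theta^2/2)\ge p\theta/2$. A successful learner must therefore have gain at least $p\theta/2-\epsilon=p\theta/4$.

Define $F_j=\sum_k(\hat W_{kj})_+$, so that $\|F\|\le\|\hat W\|_{2,1}\le2B$. Since $d_{\hat W}(\alpha\mathbf e_j,1)\ge(1-\alpha F_j)_+$, the gain of $\hat W$ is at most $\frac{p\alpha}n\sum_iF_{j_i}$.

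If the sample meets $U$ blocks, they contribute at most $2B\sqrt U$ to this sum, and $\mathbb E\sqrt U\le\sqrt{Np}$. In every other block, $j_i$ is still uniform given the sample. Those blocks contribute at most $Q^{-1}\sum_{j\le nQ}F_j\le2B\sqrt{n/Q}$ in conditional expectation. The expected gain is thus at most $2p\theta(\sqrt{Np/n}+1/32)$. By Markov's inequality,

$$\Pr(\text{success})\le8\sqrt{Np/n}+\tfrac14 .$$

Success probability $2/3$ forces

$$N\ge\frac n{1024\,p}=\frac{\min\{n,B\sqrt n\}}{4096\,\epsilon}.$$

Taking the largest permitted $n$ gives $N=\Omega(N_*)$.

Finally take $n=1$, so that $\theta=1$ and $p=4\epsilon\le1/2$. With probability $(1-p)^N\ge e^{-8\epsilon N}$, every sample is $(0,0)$. Given this event, the same calculation bounds the success probability by $1/4$. Hence $\rho\ge\frac34e^{-8\epsilon N}$, which gives $N=\Omega(\epsilon^{-1}\log(1/\rho))$. ∎
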